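# Stationarity and Log-Normal Tails of Functional Coefficient Autoregressive Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider functional coefficient autoregressions with Gaussian autoregressive errors, whose coefficients are constants plus rapidly decaying terms, as in exponential autoregressive (EXPAR) models and finite wavelet expansions. Suppose that the limiting linear model is stable and that its impulse response does not vanish along certain arithmetic progressions. Under a non-flatness condition that every EXPAR model satisfies, we prove that the process is geometrically ergodic with all moments finite, however large the nonlinear terms are. The condition on the impulse response is necessary for this, apart from two degenerate cases. We then show that $-\log P(|Y_t|>x)$ is of order $x^2$ or $\log^2x$, according as a constrained spectral radius is below or above one. For order two and delay two we find the exact log-normal constant under mild further conditions.

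**Keywords:** Functional coefficients, EXPAR model, father wavelets, geometric ergodicity, log-normal tails.

## 1 Introduction

This work concerns the long-run behaviour of the functional coefficient autoregressive (FAR) model

$$Y_t=\sum_{i=1}^d f_i(Y_{t-k})Y_{t-i}+\epsilon_t,\qquad \theta_p(L)\epsilon_t=e_t. \tag{1}$$

Here $1\le k\le d$, $L$ is the backshift, and the $e_t$ are iid $N(0,\sigma^2)$ with $\sigma>0$. The polynomial $\theta_p$ has degree $p\ge0$, constant term 1 and no zeros in the closed unit disc. We write $f_i=a_i+g_i$, where $a_i$ is constant and $g_i$ vanishes at infinity.

Montoril, Morettin and Chiann (n.d.) estimate coefficient functions with compactly supported father wavelets and allow errors of this kind. They test the method on an EXPAR model (Haggan and Ozaki, 1981; Cai et al., 2000), in which $g_i(u)$ is a polynomial times $e^{-\gamma u^2}$. Stationarity, mixing and high moments are among their assumptions.

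In both families, $g_i$ matters only while the threshold variable lies in a window. But it then multiplies lags that may be arbitrarily large. We ask what such a term can do to an otherwise stable process, and in particular which tails it can create from Gaussian noise.

The usual criteria do not answer this. Chan and Tong (1985) need a Lipschitz skeleton, and An and Huang (1996) need a sublinear departure from linearity. Both requirements fail once $g_i\not\equiv0$ for some $i\ne k$. The criterion of Chen and Tsay (1993) and the joint spectral radius criteria (Liebscher, 2005; Kheifets and Saikkonen, 2020) limit the size of the $g_i$. Duffy et al. (2026) use a constrained radius for continuous piecewise linear models, and our $\rho$ below is of that type.

Cline and Pu (1999, 2001) are the closest predecessors: they showed that stability of the skeleton is in general neither necessary nor sufficient, and that the noise can decide the matter. Tails have been studied for nonlinear models of order one (Diebolt and Guégan, 1993), and power laws are well known under multiplicative noise (Kesten, 1973). We know of no earlier characterization like Theorems 1 and 2, and of no earlier appearance of log-normal tails in (1).

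Informally, a state of size $R$ is amplified only if the threshold variable returns to the window. Unless the linear dynamics arranges the return, its probability is a negative power of $R$. Reaching level $x$ takes about $\log x$ amplifications, and their probabilities multiply to $\exp(-c\log^2x)$.

## 2 Stationarity and tails

Let $X_t=(Y_t,\dots,Y_{t-d+1})^\top$ and $W_t=(\epsilon_t,\dots,\epsilon_{t-p+1})^\top$. A *stationary solution* is a stationary version of the Markov chain $Z_t=(X_t,W_t)$. Given the past, $Y_t$ is Gaussian with variance $\sigma^2$.

Collect the coefficients in vectors $f=a+g$. Let $A$ be the companion matrix of $a$ and $\iota=(1,0,\dots,0)^\top$. Define the impulse response by $\sum_j\psi_jz^j=(1-\sum_i a_iz^i)^{-1}$, with $\psi_j=0$ for $j<0$. Lebesgue measure is written $\operatorname{Leb}$, and $c,C$ are positive constants that may change from line to line.

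**Assumptions.**

(A1) The eigenvalues of $A$ lie inside the unit circle;

(A2) $g$ is Hölder continuous on $\mathbb R$ with exponent $\alpha\in(0,1]$, and $|g(u)|\le Ce^{-\gamma u^2}$ for some $\gamma>0$;

(A3) For some $\kappa,\eta_0>0$, all $x\in\mathbb R^d$ and all $0<\eta\le\eta_0$,
$$\operatorname{Leb}\{u:|g(u)^\top x-1|\le\eta\}\le C\eta^\kappa .$$

Assumption (A3) says that no combination of the $g_i$ is flat at a nonzero level. Neither (A2) nor (A3) limits the size of $g$.

**Proposition 1** *Assumptions (A2) and (A3) hold in each of the following cases.*

*(a) $g_i(u)=P_i(u)e^{-\gamma u^2}$, with polynomials $P_i$.*

*(b) Each $g_i$ is a finite combination of the functions $\varphi(2^J\cdot-l)$, $l\in\mathbb Z$, where $\varphi$ is a Hölder continuous Daublet or Symmlet father wavelet, and no combination of the $g_i$ equals 1 throughout a dyadic interval of length $2^{-J}$.*

We call $a$ **resonant** if there is an integer $q\ge1$ such that

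$$\psi_{jq-k}=0\quad\text{for all } j\ge1. \tag{2}$$

For $j\ge0$, $\psi_j$ is a nonzero polynomial in $a$, so almost every $a$ is non-resonant.

**Theorem 1** *Assume (A1)–(A3), and let $a$ be non-resonant. Then $Z_t$ is geometrically ergodic. The stationary solution is unique and exponentially $\beta$-mixing, and for some $\mu>0$,*
$$E\exp\{\mu\log^2(1+|Y_0|)\}<\infty .$$
*In particular, all its moments are finite.*

**Theorem 2** *Assume (A1), let $a$ be resonant, and suppose that $a\neq0$ or $d\ge3$. Then there is a $g$ as in Proposition 1(b) for which every stationary solution satisfies $P(|Y_0|>x)\ge x^{-C}$ for large $x$.*

Thus, for stable $a$ with $a\ne0$ or $d\ge3$, a stationary solution with all moments exists for every $g$ satisfying (A2) and (A3) if and only if $a$ is non-resonant.

To describe the tails, let $\Gamma=g(\mathbb R)\cup\{0\}$, which is compact. A *path* of length $n$ is a sequence $(z_t)_{-d<t\le n}$ such that, with $x_t=(z_t,\dots,z_{t-d+1})^\top$,

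$$z_t=(a+b_t)^\top x_{t-1},\qquad b_t\in\Gamma,\qquad b_t=0\ \text{ if } z_{t-k}\ne0,\qquad 1\le t\le n. \tag{3}$$

Paths with $|x_0|=1$ form a compact set. Let $\rho_n$ be the maximum of $|x_n|$ over this set. The sequence $\rho_n$ is submultiplicative, so $\rho=\lim\rho_n^{1/n}=\inf\rho_n^{1/n}$ exists. It does not depend on $\sigma$ or $\theta_p$.

**Theorem 3** *Assume (A1) and (A2).*

*(a) If $\rho<1$, then $Z_t$ is geometrically ergodic and $-\log P(|Y_0|>x)\asymp x^2$ as $x\to\infty$.*

*(b) If $\rho>1$, every stationary solution satisfies $P(|Y_0|>x)\ge\exp(-C\log^2x)$ for large $x$. If also (A3) holds and $a$ is non-resonant, then*
$$-\log P(|Y_0|>x)\asymp\log^2x .$$

### 2.1 Three lemmas

Put $v_\mu(x)=\exp\{\mu\log^2(1+|x|)\}$. For a constant $G>0$, as $R\to\infty$,

$$|x|=R,\quad |x'|\le GR\quad\Longrightarrow\quad v_\mu(x')/v_\mu(x)\le R^{2\mu\log G+o(1)}. \tag{4}$$

A *start of size $R$* is an initial state with $|X_0|=R$ and $|W_0|\le\log^3R$. For fixed $N$, let $\xi=\max_{1\le t\le N}|e_t|$ and $\Omega=\{\xi\le\log^3R\}$. Since $f$ is bounded, $\max_{t\le N}|Z_t|\le C(|Z_0|+\xi)$. So, from such a start and on $\Omega$, we have $|\epsilon_t|\le C\log^3R$ and $|X_t|\le CR$ for $t\le N$.

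**Lemma 1** *Let $v=v_\mu$ or $v(x)=1+|x|$. Suppose that, for some $N\ge d+p$,*
$$\limsup_{R\to\infty}\ \sup E[v(X_N)/v(X_0);\,\Omega]<1,$$
*where the supremum is over starts of size $R$. Then $Z_t$ is geometrically ergodic, and its unique stationary version is exponentially $\beta$-mixing with $Ev(X_0)<\infty$.*

*Proof.* The complement of $\Omega$ contributes $o(1)$, because $v(X_N)\le\exp\{C\log^2(R+\xi)\}$ and $\xi$ has Gaussian tails.

Take a norm $\|\cdot\|$ in which the companion matrix of $\theta_p$ is a strict contraction, and set $V(x,w)=v(x)+e^{\|w\|}$. Starting from $(x,w)$, we have $Ee^{\|W_N\|}\le Ce^{r\|w\|}$ with $r<1$. If $|x|$ is bounded or $|w|>\log^3|x|$, then $Ev(X_N)\le C\exp(C|w|^{2/3})$. Together with the hypothesis, this shows that the transition kernel $P$ satisfies $P^NV\le\beta V+C$ for some $\beta<1$.

Next, $Z_N$ is a fixed function of $(Y_1,\dots,Y_N)$. The density of this vector is bounded below on $[0,1]^N$, uniformly for bounded $Z_0$. Hence on each sublevel set of $V$, the measures $P^N(z,\cdot)$ dominate a common nonzero measure.

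By Harris' theorem (Hairer and Mattingly, 2011), these two properties give a unique invariant law $\pi$ for $P^N$, with $\pi V<\infty$ and $\|P^{mN}(z,\cdot)-\pi\|_{TV}\le C\beta_1^mV(z)$ for some $\beta_1<1$. Uniqueness implies $\pi P=\pi$. Integrating the bound against $\pi$ gives the mixing rate. ∎

The next lemma yields the heavy-tail lower bounds.

**Lemma 2** *Let $Y$ be a stationary solution and $n,H\ge1$. For $-d<t\le n$, let the number $z_t$ and the set $I_t\subset[-H,H]$ be determined by the past at time $t-1$, with $\operatorname{Leb}(I_t)\ge m_t$ for constants $m_t$. Put $x_t=(z_t,\dots,z_{t-d+1})^\top$ and*
$$E_t=\{Y_s-z_s\in I_s\text{ for }-d<s\le t\}.$$
*Suppose that $|x_0|\le H$ and that, for $1\le t\le n$, $|z_t-f(Y_{t-k})^\top x_{t-1}|\le H$ on $E_{t-1}$. Then $P(E_n)\ge e^{-CnH^2}\prod_tm_t$, where $C$ depends only on the solution.*

*Proof.* Restrict to an event $\{|Z_{-d}|\le C\}$ of probability at least $1/2$. For $t\ge1$,
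$$\epsilon_t=(Y_t-z_t)-f(Y_{t-k})^\top(X_{t-1}-x_{t-1})+\{z_t-f(Y_{t-k})^\top x_{t-1}\}.$$
So $|\epsilon_t|\le CH$ on $E_t$, and this is immediate for $-d<t\le0$. On $E_{t-1}$, every value of $Y_t$ in $z_t+I_t$ therefore corresponds to $|e_t|\le CH$. The conditional probability of $E_t$ is thus at least $m_te^{-CH^2}$. Multiply these bounds. ∎

**Lemma 3** *Given $N$ and $\delta>0$, there is $\delta'>0$ with the following property. If $1+\max_{1\le t\le N}|\epsilon_t|\le\delta'|X_0|$, then $(Y_t/|X_0|)_{-d<t\le N}$ is within $\delta$ of a path with $|x_0|=1$.*

*Proof.* Otherwise take counterexamples with $\delta'\to0$, so that $|X_0|\to\infty$. Along a subsequence, $Y_t/|X_0|\to z_t$ and $g(Y_{t-k})\to b_t\in\Gamma$. If $z_{t-k}\neq0$, then $|Y_{t-k}|\to\infty$ and $b_t=0$. The limit is a path, a contradiction. ∎

### 2.2 Proofs of the main results

**Proof of Theorem 1.** Call $K_t=g(Y_{t-k})^\top X_{t-1}$ the *kick* at time $t$. Then $X_t=AX_{t-1}+\iota(K_t+\epsilon_t)$, so

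$$Y_t=\iota^\top A^tX_0+\sum_{i=1}^t\psi_{t-i}(K_i+\epsilon_i). \tag{5}$$

We show that, with high probability, the number of large kicks in $N$ steps is bounded independently of $N$.

*Step 1: an arithmetic bound.* There is $M$ such that any set $T$ of integers satisfying

$$\psi_{t-s-k}=0\quad\text{for all }s<t\text{ in }T \tag{6}$$

has at most $M$ elements.

Indeed, the Skolem–Mahler–Lech theorem (Lech, 1953) says that the zero set of a real linear recurrence sequence is eventually periodic. So there are $m_0$ and $q$ such that, for $m>m_0$, whether $\psi_{m-k}=0$ depends only on $m$ modulo $q$. If $\psi_{m-k}$ vanished at a multiple $m>m_0$ of $q$, then (2) would hold with $q(m_0+1)$ in place of $q$. Hence elements of $T$ that are congruent modulo $q$ differ by at most $m_0$, and $M=q(m_0+1)$ will do.

*Step 2: one kick rarely aims another.* Fix $N$ and a start of large size $R$. Constants may now depend on $N$. Put $\nu=1/(4N+4)$ and $\tau_l=R^{1/2+l\nu}$, so that $\tau_{N+1}=R^{3/4}$.

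Take $0\le l\le N$ and $k<s<t\le N$ with $\psi_{t-s-k}\neq0$. Let $G_{stl}$ be the part of $\Omega$ on which

- $|K_s|>\tau_{l+1}$ and $|K_t|>\tau_{l+1}$;
- $|K_i|\le\tau_l$ for every $i>s$ with $\psi_{t-k-i}\ne0$.

We claim that

$$P(G_{stl})\le CR^{-\kappa\nu}. \tag{7}$$

Let $\mathcal F=\sigma(e_1,\dots,e_{s-k-1})$. Run the chain up to time $s-1$ with $e_{s-k},\dots,e_{s-1}$ replaced by zero, and mark the resulting $\mathcal F$-measurable quantities with a bar. The threshold variables $Y_{i-k}$, $i\le s-1$, are unchanged. So $X_i-\bar X_i$ obeys a linear recursion with bounded coefficients, and on $\Omega$,
$$|X_i-\bar X_i|+|K_i-\bar K_i|\le C\log^3R,\qquad i\le s-1 .$$

On $G_{stl}$ we have $|K_t|>R^{1/2}$ and $|X_{t-1}|\le CR$, so (A2) gives $|Y_{t-k}|\le C\sqrt{\log R}$. Apply (5) at time $t-k$ and solve for the term $i=s$. This gives
$$|g(Y_{s-k})^\top\bar X_{s-1}-\omega|\le C\tau_l,$$
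where
$$\omega=-\frac{\iota^\top A^{t-k}X_0+\sum_{i<s}\psi_{t-k-i}\bar K_i}{\psi_{t-k-s}} .$$
Since $|K_s|>\tau_{l+1}$, we have $|\omega|\ge\tau_{l+1}/2$. Therefore
$$|g(Y_{s-k})^\top(\bar X_{s-1}/\omega)-1|\le CR^{-\nu}.$$
The vector $\bar X_{s-1}/\omega$ is $\mathcal F$-measurable, and $Y_{s-k}$ has a bounded conditional density given $\mathcal F$. Now (A3) proves (7).

*Step 3: contraction.* Suppose that $\Omega$ occurs and no $G_{stl}$ does. One of the $N+1$ intervals $(\tau_l,\tau_{l+1}]$ contains none of $|K_1|,\dots,|K_N|$. For this $l$, let
$$T=\{t:\ k<t\le N,\ |K_t|>\tau_{l+1}\}.$$
If (6) failed for some $t\in T$, the largest offending $s\in T$ would make $G_{stl}$ occur. So $T$ satisfies (6), and $|K_t|\le R^{3/4}$ at all but $M+k$ times.

Choose a norm with $\|A\|\le r<1$, and $B\ge1$ with $\|A+\iota b^\top\|\le B$ for all $b\in\Gamma$. Then
$$\|X_N\|\le B^{M+k}r^{N-M-k}\|X_0\|+CR^{3/4}.$$
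As $M$ does not depend on $N$, we can fix $N\ge d+p$ so that $|X_N|\le R/2$ for large $R$. By (4), $v_\mu(X_N)/v_\mu(X_0)\to0$ on this event.

The rest of $\Omega$ has probability $O(R^{-\kappa\nu})$, and there $|X_N|\le C_1R$ for a constant $C_1>1$. By (4), it contributes $o(1)$ if $2\mu\log C_1<\kappa\nu$. Lemma 1 completes the proof. ∎

**Proof of Theorem 2.** We may choose $q$ in (2) with $A^{q-1}\iota\ne0$. If $a\ne0$, any such $q$ works, since $\psi_j$ is not eventually zero. If $a=0$ and $d\geq 3$, take $q\in\{d-1,d\}$ not dividing $k$.

Let $\varphi$ be a father wavelet as in Proposition 1(b), with support $[0,S]$, and let $I$ be an interval on which $\varphi\ge c>0$. For a large number $b$, put
$$g(u)=b\varphi(u)\zeta,\qquad \zeta=A^{q-1}\iota/|A^{q-1}\iota|^2.$$
No multiple of $\varphi$ equals 1 on an interval, by the local linear independence quoted in the proof of Proposition 1.

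We apply Lemma 2 with $x_0=\iota$ and $z_t=f(Y_{t-k})^\top x_{t-1}$ for $t\ge1$. If $t+k$ is a positive multiple of $q$, let $I_t=I$. Otherwise let $I_t=[S+1,S+2]$ when $z_t\ge0$, and $I_t=[-2,-1]$ when $z_t<0$.

On $E_n$, for $1\le t\le n$, we have $g(Y_{t-k})=0$ unless $q$ divides $t$. So $z_t$ is a linear combination of the $\psi_{t-jq}$, $j\ge0$. By (2), $z_{jq-k}=0$ for $j\geq1$, and thus $Y_{jq-k}\in I$. With $\ell(x)=\zeta^\top A^{q-1}x$, it follows that
$$x_{jq}=A^qx_{(j-1)q}+\beta_j\,\ell(x_{(j-1)q})\,\iota,\qquad \beta_j\ge bc,\qquad \ell(\iota)=1 .$$
If $|x|\le2|\ell(x)|$ and $x'=A^qx+\beta\ell(x)\iota$, then
$$|\ell(x')|\ge(\beta-C)|\ell(x)|,\qquad |x'|\le(\beta+C)|\ell(x)|.$$
For large $b$, each step therefore preserves the cone $|x|\le2|\ell(x)|$ and at least doubles $|\ell|$. Hence $|X_{jq}|\ge c2^j-C$ on $E_{jq}$.

Lemma 2, with constant $H$, gives $P(E_{jq})\ge e^{-Cj}$. Take $j$ of order $\log x$ and use $P(|X_0|>\sqrt d\,x)\le dP(|Y_0|>x)$. ∎

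**Proof of Theorem 3.** (a) Choose $N\ge d+p$ with $\rho_N<1/4$. By Lemma 3 and the boundedness of $f$,
$$|X_N|\le\tfrac12|X_0|+C\big(1+\max_{1\le t\le N}|\epsilon_t|\big).$$
So Lemma 1 applies with $v(x)=1+|x|$. Iterating backwards in the stationary solution gives
$$|X_0|\le C\sum_{j\ge0}2^{-j}\big(1+\max_{0\le i<N}|\epsilon_{-jN-i}|\big).$$
The errors are stationary Gaussian, so Jensen's inequality gives $Ee^{cY_0^2}<\infty$. Conversely, conditioning on the past shows that $P(|Y_0|>x)\ge P(e_0>x)$.

(b) Take a path with $|x_0|=1$ and $|x_n|\ge\rho^n$. For a fixed $B\geq2$, it satisfies $|x_t|\le B^n$ for $t\le n$. By (A2), there is $H=C\sqrt n$ such that $|g(u)|\le B^{-n}$ for $|u|\ge H$.

Define targets $y_t$ for $-d<t\le n$ as follows.

- If $1\le t+k\le n$ and $|b_{t+k}|>B^{-n}$, then $z_t=0$. Choose $y_t$ with $g(y_t)=b_{t+k}$, so that $|y_t|<H$.
- Otherwise choose $y_t$ with $|y_t|\ge H$ and $|y_t-z_t|\le H$.

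In both cases $|y_t-z_t|\le H$. Also $|g(y_{t-k})-b_t|\le2B^{-n}$ for $1\le t\le n$.

Let $I_t$ be the interval with centre $y_t-z_t$ and radius $B^{-n/\alpha}$. On $E_{t-1}$, Hölder continuity gives
$$|z_t-f(Y_{t-k})^\top x_{t-1}|=|(b_t-g(Y_{t-k}))^\top x_{t-1}|\le C.$$
Lemma 2 yields $P(E_n)\ge e^{-Cn^2}$, and $|X_n|\ge\rho^n-C\sqrt n$ on $E_n$. Taking $n$ of order $\log x$ proves the lower bound on the tail. The matching upper bound is Theorem 1. ∎

**Proof of Proposition 1.** Assumption (A2) is clear, after decreasing $\gamma$ in case (a).

(a) Write $g(u)^\top x=P(u)e^{-\gamma u^2}$, where $\deg P<2m$ for a fixed $m\ge1$. Unless this function is zero, it has at most $2m$ critical points. So the set in (A3) is a union of at most $2m+1$ intervals.

Suppose that one of them contains $[u_0,u_0+2m\delta]$, where $\delta\le1/(1+|u_0|)$. There $|P(u)-e^{\gamma u^2}|\le C\eta e^{\gamma u_0^2}$. Take the finite difference of order $2m$ and step $\delta$. It annihilates $P$, while for $e^{\gamma u^2}$ it is at least $c\delta^{2m}(1+|u_0|)^{2m}e^{\gamma u_0^2}$. Hence
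$$\delta(1+|u_0|)\le C\eta^{1/(2m)}.$$
For small $\eta$ this excludes $\delta=1/(1+|u_0|)$, and so each interval has length at most $C\eta^{1/(2m)}$.

(b) Rescale so that $J=0$. We use the following facts (Lemarié and Malgouyres, 1991; see also Goodman et al., 2000). The support of $\varphi$ is an interval with integer endpoints, and the translates $\varphi(\cdot-l)$ that do not vanish identically on an open interval are linearly independent on it.

Let $\mathcal E$ be the span of the translates restricted to $[0,1]$, with the supremum norm. It has finite dimension and contains the constants. The maps $h\mapsto h(\cdot/2)$ and $h\mapsto h((1+\cdot)/2)$ preserve $\mathcal E$ by the two-scale equation, and they are injective by the quoted facts. So they reduce norms by at most a fixed factor $c<1$.

By equicontinuity, there is $m$ such that every $h\in\mathcal E$ satisfies $|h|\ge\|h\|/2$ on some dyadic interval of length $2^{-m}$. Repeat the argument on the remaining intervals of that length. After $j$ rounds, $|h|\ge c^{mj}\|h\|/2$ outside a set of measure $(1-2^{-m})^j$. Thus, for $h\ne0$,
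$$\operatorname{Leb}\{|h|\le\eta\|h\|\}\le C\eta^\kappa .$$
Apply this to $h=g^\top x-1$ on each of the finitely many unit intervals that meet the support of $g$. By hypothesis, $\|h\|$ is bounded below there, uniformly in $x$. ∎

## 3 Models of order two

For $d=2$ the two possible delays behave differently. We begin with $k=2$. For $n\ge0$, put
$$h_n(u)=\psi_{n+1}+\psi_ng_1(u),\qquad \lambda_n=|a_2|^{n+1}/|\psi_n| .$$
Let $\mathcal N$ be the set of $n$ for which $h_n$ has a real zero, and let $\mathcal N_+=\{n\in\mathcal N:\lambda_n>1\}$.

**Theorem 4** *Let $d=k=2$. Assume (A1)–(A3) and that $\psi_j\neq0$ for all $j\ge0$. Then $\mathcal N_+$ is finite, and the following hold.*

*(a) If $\lambda_n<1$ for all $n\in\mathcal N$, then $\rho<1$.*

*(b) Suppose that $\mathcal N_+$ is nonempty and that, for each $n\in\mathcal N_+$, the limit*
$$\kappa_n=\lim_{\eta\to0}\frac{\log\operatorname{Leb}\{|h_n|\le\eta\}}{\log\eta}$$
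*exists. Then*
$$\lim_{x\to\infty}\frac{-\log P(|Y_0|>x)}{\log^2x}=\min_{n\in\mathcal N_+}\frac{\kappa_n}{2\log\lambda_n}.$$

For EXPAR models the limit $\kappa_n$ always exists. By analyticity, it is the reciprocal of the largest multiplicity of a real zero of $h_n$. The constant in (b) does not involve $\sigma$, $\theta_p$ or $g_2$.

*Proof.* Fix $r<1$ larger than the spectral radius of $A$. Consider a path with $|x_0|=1$ and $x_N\ne0$. It has no two adjacent zeros. If $s$ and $s'=s+n+2\le N-1$ are consecutive zeros, and $b$ is the first coordinate of $b_{s+2}$, then

$$z_{s+j}=(\psi_{j-1}+\psi_{j-2}b)\,z_{s+1},\qquad 1\le j\le n+3. \tag{8}$$

The equation $z_{s'}=0$ forces $b=-\psi_{n+1}/\psi_n\ne0$, so $n\in\mathcal N$. The identity $\psi_{n+2}\psi_n-\psi_{n+1}^2=a_2(-a_2)^n$ then gives $|z_{s'+1}|=\lambda_n|z_{s+1}|$.

For every $n\in\mathcal N$, the same identity gives $\lambda_n=|\psi_{n+2}+\psi_{n+1}b|$ with $b=-\psi_{n+1}/\psi_n\in g_1(\mathbb R)$. Hence $\lambda_n\le Cr^n$ on $\mathcal N$, and $\mathcal N_+$ is finite.

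Let $t_1<\dots<t_m$ be the zeros in $[-1,N-1]$, and put $n_j=t_{j+1}-t_j-2$. With constants independent of $N$,

$$|x_N|\le Cr^{N-(t_m-t_1)}\prod_{j<m}\lambda_{n_j}\le C^{m+1}r^N, \tag{9}$$

where $t_m-t_1$ is read as 0 if $m=0$. In case (a), there is $r_1<1$ with $\lambda_n\le r_1^{n+2}$ for all $n\in\mathcal N$. So (9) gives $\rho<1$.

*Upper bound in (b).* Let $\Theta$ be the stated minimum, and take $0<\mu<\Theta$. Set $\kappa_n=\kappa$ on $\mathcal N\setminus\mathcal N_+$. Using (A3), we have for each $n\in\mathcal N$
$$\kappa_n\ge\kappa,\qquad \kappa_n\ge2\Theta\log\lambda_n,\qquad \operatorname{Leb}\{|h_n|\le\eta\}\le\eta^{\kappa_n-o(1)}.$$

We verify Lemma 1 for $v_\mu$ and a large $N$. By Lemma 3 and compactness, it suffices to find, for each path with $|x_0|=1$, a neighbourhood $O$ such that
$$E[v_\mu(X_N)/v_\mu(X_0);\ \Omega,\ (Y_t/R)_t\in O]\to0$$
uniformly over starts of size $R$. If $|x_N|<1/2$, this follows from (4).

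Suppose that $|x_N|\ge1/2$. Then $m\ge cN-C$ by (9). If $O$ is small and $R$ is large, the following hold on the event in question, for some $\delta>0$ depending on the path:

- $|X_N|\le2|x_N|R$;
- $|Y_t|\ge\delta R$ whenever $z_t\neq0$;
- $|K_{t_j+2}|\ge\delta R$ for $j<m$, because the corresponding kicks of the path are nonzero.

By (A2), the third property gives $Y_{t_j}=O(1)$ for $j<m$. The second gives $K_t=o(1)$ whenever $z_{t-2}\ne0$. Running the recursion from time $t_j+1$, we get for $j\le m-2$
$$O(1)=Y_{t_{j+1}}=h_{n_j}(Y_{t_j})\,Y_{t_j+1}+O(\log^3R).$$
Hence $|h_{n_j}(Y_{t_j})|\le CR^{-1}\log^3R$.

For $j\ge2$ we have $t_j\ge1$, so $Y_{t_j}$ has a bounded conditional density. The event therefore has probability at most $R^{-D+o(1)}$, where
$$D=\sum_{j=2}^{m-2}\kappa_{n_j}\ge\kappa(m-3).$$
The $\lambda_n$ are bounded on $\mathcal N$, so (9) gives $2\mu\log(2|x_N|)\le C+\mu D/\Theta$, with $C$ independent of $N$. By (4), the expectation is at most
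$$R^{\,C-(1-\mu/\Theta)\kappa(m-3)+o(1)}.$$
The exponent is negative for all such paths once $N$ is large. Thus $Ev_\mu(X_0)<\infty$ for every $\mu<\Theta$, and Markov's inequality gives the upper bound on the tail.

*Lower bound in (b).* Let $n$ attain the minimum, let $h_n(u_0)=0$, and put $q=n+2$ and $\lambda=\lambda_n$. Take the path with $x_0=\iota$, with $b_{jq+1}=g(u_0)$ for $j\ge0$, and with all other $b_t=0$. As in (8), $z_{jq-1}=0$ and $|z_{jq}|=\lambda^j$.

The path has no other zeros. Indeed, suppose that $s$ is the first other zero, and let $s'$ be the next time of the form $jq-1$. Then $z_{s'}=\psi_{s'-s-1}a_2z_{s-1}\neq0$, a contradiction. The path is periodic up to scale, so $|x_{t+1}|\le C|z_t|$ whenever $z_t\ne0$.

At those times let $I_t=[-1,1]$. By (A2), $|g(Y_t)^\top x_{t+1}|\le C$ when $Y_t-z_t\in I_t$. At $t=jq-1$, let
$$I_t=\{u:|h_n(u)|\le\min(|\psi_{n+1}|/2,\ \lambda^{-j})\}.$$
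These sets are uniformly bounded, and their measure is $\lambda^{-j(\kappa_n+o(1))}$. For $Y_t\in I_t$ we have $|g_1(Y_t)-g_1(u_0)|\,|z_{t+1}|\le C$.

Lemma 2 therefore applies with constant $H$. As $J\to\infty$, it gives
$$P(|Y_{Jq}|\ge\lambda^J-1)\ge\exp\{-(\tfrac12\kappa_n\log\lambda+o(1))J^2\}.$$
Take $J\sim\log x/\log\lambda$. ∎

With delay one the tails are Gaussian away from resonance, while at resonance stationarity itself can fail. Part (b) below is an instance of the dependence on the noise described by Cline and Pu (1999, 2001).

**Proposition 2** *Let $d=2$ and $k=1$, and assume (A1) and (A2).*

*(a) If $\psi_j\ne0$ for all $j\ge0$, then $\rho<1$.*

*(b) Otherwise, let $q\ge2$ be least with $\psi_{q-1}=0$. Suppose that $p=0$, that $\inf|f_2|>0$, and that*
$$E\log|\psi_{q-2}f_2(U)|>0,\qquad U\sim N\big(0,\sigma^2\textstyle\sum_j\psi_j^2\big).$$
*Then there is no stationary solution.*

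*Proof.* (a) After its first zero $s\ge0$, a path satisfies $z_{s+j}=\psi_{j-1}z_{s+1}$. It then either vanishes identically or never vanishes again. So it has at most one nonzero kick, and $\rho_n\le Cr^n$ with $r<1$.

(b) We have $\psi_q=a_2\psi_{q-2}$ and $\psi_{q+i}=\psi_q\psi_i$, so $|\psi_q|<1$. Put $U_j=Y_{jq-1}$, $R_j=Y_{jq}$ and $\xi_j=\max_{1\le i\le q}|e_{jq+i}|$.

Suppose that $|R_j|\ge C(1+|U_j|+\xi_j)$ for a large $C$. Since $\psi_0,\dots,\psi_{q-2}$ are nonzero, induction gives $|Y_{jq+i}|\ge c|R_j|$ for $0\le i\le q-2$. So the kicks at times $jq+1,\dots,jq+q-1$ are $O(1/|R_j|)$. Hence
$$U_{j+1}=\psi_qU_j+\zeta_j+O(1/|R_j|),$$
$$R_{j+1}=\psi_{q-2}f_2(U_{j+1})R_j+O(1+|U_j|+\xi_j),$$
where $\zeta_j=\sum_{i=0}^{q-2}\psi_ie_{(j+1)q-1-i}$.

Let $\tilde U_0=0$ and $\tilde U_{j+1}=\psi_q\tilde U_j+\zeta_j$. The stationary law of this AR(1) process is that of $U$. Choose $\delta>0$ so small that
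$$\ell(u)=\log\big(\inf_{|u'-u|\le\delta}|\psi_{q-2}f_2(u')|-\delta\big)$$
is bounded and $E\ell(U)>0$. By the ergodic theorem and the Borel–Cantelli lemma, there are $c,C$ such that, with probability at least $1/2$,
$$\sum_{i=1}^j\ell(\tilde U_i)\ge cj-C\quad\text{and}\quad|\tilde U_j|+\xi_j\le C(1+j)\qquad\text{for all }j\geq 0.$$

On this event, if $|U_0|\le\delta$ and $|R_0|$ exceeds a suitable constant, induction gives
$$|U_j-\tilde U_j|\le\delta,\qquad |R_j|\ge|R_0|\exp\sum_{i=1}^j\ell(\tilde U_i)\to\infty.$$
In a stationary solution, $(R_0,U_0)$ would have a positive density and be independent of that event. So $|R_j|\to\infty$ with positive probability, which contradicts stationarity. ∎

### 3.1 Application to EXPAR models

**The simulated model.** The model of Montoril et al. has $d=2$, $k=1$ and $a=(0.138,-0.437)$. Its characteristic roots are $re^{\pm i\omega}$, and $\psi_j=r^j\sin((j+1)\omega)/\sin\omega$.

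If some $\psi_j$ vanished, $\omega/\pi$ would be rational and $4\cos^2\omega$ would be an algebraic integer. But $4\cos^2\omega=0.138^2/0.437$ is rational and not an integer. By Proposition 2(a) and Theorem 3(a), the process is exponentially mixing with Gaussian tails. This verifies their assumptions (O4) and (O5) for both error structures in their study, whatever the polynomials multiplying the exponential.

**Sensitivity to resonance.** Consider
$$Y_t=a_1Y_{t-1}-(0.25+be^{-Y_{t-1}^2})Y_{t-2}+e_t .$$
For $a_1=0.5$ we have $\psi_2=0$, and by Proposition 2(b) there is no stationary solution when $b$ is large. For $a_1=0.501$, the preceding argument gives a stationary solution with Gaussian tails for every $b$.

**Log-normal tails with delay one.** Consider
$$Y_t=0.1Y_{t-1}-3e^{-Y_{t-1}^2}Y_{t-2}+0.2Y_{t-3}+\epsilon_t .$$
Here $\psi_j>0$ for all $j\ge0$. The sequence $z_{2j}=0$, $z_{2j+1}=(-2)^j$ is a path, so $\rho\ge\sqrt2$. By Theorems 1 and 3(b), the process is geometrically ergodic and has all moments, yet $E\exp(|Y_0|^\delta)=\infty$ for every $\delta>0$.

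**An exact transition.** Consider
$$Y_t=(0.1-be^{-Y_{t-2}^2})Y_{t-1}+0.5Y_{t-2}+\epsilon_t .$$
We have $\lambda_0=0.5$, $\lambda_1=2.5$, $\lambda_3<0.62$ and $\lambda_{n+2}\le\lambda_n/2$. So $\lambda_n<1$ except for $n=1$, and $h_1(u)=0.51-0.1be^{-u^2}$. Theorems 3(a) and 4 give Table 1.

Table 1: *Behaviour of $-\log P(|Y_0|>x)$ as $x\to\infty$, for any $\sigma$ and $\theta_p$.*

| $b<5.1$ | $b=5.1$ | $b>5.1$ |
|---|---|---|
| $\asymp x^2$ | $\sim\log^2x/(4\log2.5)$ | $\sim\log^2x/(2\log2.5)$ |

## 4 Remarks

A pure expansion in compactly supported wavelets has $a=0$, which is resonant. With independent errors, such a model is stationary whatever its wavelet coefficients. Indeed, each $Y_t$ falls outside the support of $g$ with conditional probability bounded below. After $k+d$ consecutive such values, the state consists of innovations only, which gives Doeblin's condition. For $d\ge3$, Theorem 2 shows that this stationary solution can nevertheless have infinite moments.

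We have not determined the tails when $\rho=1$, the log-normal constant for $d\ge3$, or a general criterion for stationarity at resonant $a$.

## Bibliography

An, H. Z. and F. C. Huang (1996). The geometrical ergodicity of nonlinear autoregressive models. *Statistica Sinica 6*, 943–956.

Cai, Z., J. Fan, and Q. Yao (2000). Functional-coefficient regression models for nonlinear time series. *Journal of the American Statistical Association 95*, 941–956.

Chan, K. S. and H. Tong (1985). On the use of the deterministic Lyapunov function for the ergodicity of stochastic difference equations. *Advances in Applied Probability 17*, 666–678.

Chen, R. and R. S. Tsay (1993). Functional-coefficient autoregressive models. *Journal of the American Statistical Association 88*, 298–308.

Cline, D. B. H. and H. H. Pu (1999). Geometric ergodicity of nonlinear time series. *Statistica Sinica 9*, 1103–1118.

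Cline, D. B. H. and H. H. Pu (2001). Stability of nonlinear time series: what does noise have to do with it? *IMS Lecture Notes–Monograph Series 37*, 151–170.

Diebolt, J. and D. Guégan (1993). Tail behaviour of the stationary density of general non-linear autoregressive processes of order 1. *Journal of Applied Probability 30*, 315–329.

Duffy, J. A., S. Mavroeidis, and S. Wycherley (2026). Stationarity with occasionally binding constraints. arXiv:2307.06190.

Goodman, T. N. T., R.-Q. Jia, and D.-X. Zhou (2000). Local linear independence of refinable vectors of functions. *Proceedings of the Royal Society of Edinburgh A 130*, 813–826.

Haggan, V. and T. Ozaki (1981). Modelling nonlinear random vibrations using an amplitude-dependent autoregressive time series model. *Biometrika 68*, 189–196.

Hairer, M. and J. C. Mattingly (2011). Yet another look at Harris' ergodic theorem for Markov chains. In *Seminar on Stochastic Analysis, Random Fields and Applications VI*, 109–117. Birkhäuser.

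Kesten, H. (1973). Random difference equations and renewal theory for products of random matrices. *Acta Mathematica 131*, 207–248.

Kheifets, I. L. and P. J. Saikkonen (2020). Stationarity and ergodicity of vector STAR models. *Econometric Reviews 39*, 407–414.

Lech, C. (1953). A note on recurring series. *Arkiv för Matematik 2*, 417–421.

Lemarié, P. G. and G. Malgouyres (1991). Support des fonctions de base dans une analyse multi-résolution. *Comptes Rendus de l'Académie des Sciences, Série I 313*, 377–380.

Liebscher, E. (2005). Towards a unified approach for proving geometric ergodicity and mixing properties of nonlinear autoregressive processes. *Journal of Time Series Analysis 26*, 669–689.

Montoril, M. H., P. A. Morettin, and C. Chiann (n.d.). Wavelet estimation of functional coefficient regression models. Department of Statistics, University of São Paulo.
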